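# Efficient In-Context Estimation for Parametric ODEs without Exponential Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmed and Yang recently constructed a transformer that estimates the $p$ parameters of an ordinary differential equation (ODE) from $n$ noisy observations, with error of order $\sqrt{p\log n/n}$. It contains one ODE solver network for each point of a net of the parameter space, so its width is exponential in $p$. In the same architecture and under weaker assumptions, we carry out the global search with a single solver network. We also remove the factor $\log n$ and attain the Cramér–Rao constant. The single-solver search needs a context of length exponential in $p$. We give a trade-off between context length and model size, show that black-box constructions cannot make both polynomial, and make both polynomial when the drift is affine in its parameters. For pretraining, the finite-context part of the excess risk drops from $\log n/n$ to $1/n$ for all priors, $n^{-3/2}$ for uniform priors on boxes, and $n^{-2}$ for smooth priors. We prove a matching minimax lower bound over an explicit range of pretraining sample sizes.

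## 1 Introduction

Fitting an ODE to noisy data is usually a nonconvex problem, and it must be solved again for each new system. In-context learning spreads this cost over many systems: one transformer is pretrained on related tasks and then maps a new dataset directly to an estimate.

Ahmed and Yang [1] analyzed this approach for families
$$\dot x(t)=f_\omega(x(t),t),\qquad x(0)=x_0,\qquad \theta=(x_0,\omega)\in\Theta\subset\mathbb R^p .$$
Their transformer evaluates the loss at all $N\ge 4^p$ points of a net and then runs gradient descent. Its width bound is proportional to $N$, and its parameter count and pretraining bound contain $N^2$. They list a cheaper initialization as an open problem. Their pretraining bound also contains a term $\log n/n$, which exceeds the Bayes risk itself. We therefore ask: *Must the transformer be exponentially large? How close to the Bayes estimator does pretraining bring it?*

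### 1.1 Main contributions

**1. Global search with one solver.** Low-order digits of a noisy observation are nearly uniform and nearly uncorrelated with its residual. Each token reads a candidate parameter from these digits and evaluates only that candidate. One attention layer averages residuals over tokens with the same candidate, and a second selects the best group. The size then depends only on the logarithm of the number of grid points (Theorem 1).

**2. Efficient estimation.** The leading error term is the Cramér–Rao bound, with a nonasymptotic remainder of order $1/n+\varepsilon$. The number of local iterations falls from $O(\log(1/\varepsilon))$ to $O(\log\log(1/\varepsilon))$.

**3. The cost of initialization.** Using $B$ solver copies divides the required context length by $B$. For black-box constructions, the total number of solver evaluations must be exponential in $p$ (Proposition 3). For drifts affine in $\omega$, no exponential cost remains (Theorem 2).

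**4. Sharp pretraining guarantees.** We bound the excess risk by a roughness functional of the prior (Theorem 5) and show that this dependence is minimax optimal (Theorem 6).

### 1.2 Related work

The closest work is [1]. We use its model, architecture, soft comparison gate and generic oracle inequality. Transformers were earlier shown to emulate gradient methods [2, 6] and Newton-type iterations of doubly logarithmic depth [9, 10].

Several recent papers compare pretrained estimators with Bayes or efficient estimators. Rödder, Hentschel and Engelke [14] discuss Bayes efficiency with training sets superpolynomial in $n$. Wakayama and Suzuki [17] bound the excess risk under a Hölder condition on the Bayes predictor. The paper [19] obtains first-order efficiency in integrated risk for Deep Sets, under a saddlepoint condition. Yan, Zhu, Shi and Wang [18] treat semiparametric problems through exponential-family sieves, with a squared distance to the posterior mean that includes a term of order at least $n^{-3/2}\sqrt{\log n}$. These settings differ from ours. Our pretraining bound holds for every prior, needs no sufficient statistic, and has a matching lower bound.

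Several ingredients are borrowed:

- Digit extraction by networks is from [4], and turning one random scalar into many coordinates appears in [3]. Transformers with externally supplied random seeds are studied in [16].
- Minimization by Gibbs averaging goes back to Pincus [12].
- The local stage is an iterated form of Le Cam's one-step method. The initializer in Theorem 2 is the integral matching of Dattner and Klaassen [8]; see also [7].
- The pretraining proofs use the integration by parts behind the van Trees inequality [11], and Assouad's method [15] with perturbed priors, as in empirical Bayes lower bounds [13].

**Organization.** Section 2 fixes the setting, Section 3 states the results, and Section 4 discusses limitations. All proofs are in the appendices.

## 2 Preliminaries and Problem Formulation

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|g\|_\nu^2=\int\|g\|^2d\nu$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute. With $\kappa$ as in Section 3.1, $a\lesssim b$ means $a\le\kappa^Cb$, and $O_\kappa(b)$ is a quantity of norm $\lesssim b$. In particular, nothing exponential in $p$ is hidden.

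### 2.1 ODE and meta-learning problem setup

Let $x(\theta,t)\in\mathbb R^m$ be the solution on $[0,T_{\rm pred}]$. Let $\omega\in\mathbb R^d$, $p=m+d$, and $J=\nabla_\theta x\in\mathbb R^{p\times m}$. The set $\Theta$ is the closed ball of radius $D/2$ about the origin. The true parameter $\theta^*$ lies in a compact set $\Theta_0\subset\Theta$ at distance $\rho_\partial>0$ from the boundary. The context $\mathcal D$ consists of $n$ tokens $(t_i,Y_i)$, where
$$Y_i=x(\theta^*,t_i)+\sigma\xi_i,\qquad t_i\sim\nu,\qquad \xi_i\sim N(0,I_m).$$
All the $t_i$ and $\xi_i$ are independent, and $\nu$ is supported in $[0,T_{\rm obs}]\subset[0,T_{\rm pred}]$.

### 2.2 Pretraining setup

A task consists of a parameter $\vartheta$ drawn from a prior $\Pi$ on $\Theta_0$, a context generated at $\vartheta$, and an independent query time $\tau\in[0,T_{\rm pred}]$. The query is appended to every token. The joint target is $\psi(\vartheta,\tau)=(\vartheta,x(\vartheta,\tau))$.

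Put $\mathcal R(g)=\mathbb E\|g(\mathcal D,\tau)-\psi\|^2$ and $g^{\rm bayes}=\mathbb E[\psi\mid\mathcal D,\tau]$. The excess risk is
$$\mathcal E_\Pi(g)=\mathcal R(g)-\mathcal R(g^{\rm bayes})=\mathbb E\|g-g^{\rm bayes}\|^2 .$$
Pretraining minimizes the empirical risk over $M$ independent tasks, up to an error $\varepsilon_{\rm opt}$.

### 2.3 Transformer architecture

As in [1], each layer first applies $z\mapsto W_2\sigma_2(W_1z+b_1)+b_2$ to every token, where $\sigma_2(s)=(s_+)^2$. It then applies single-head attention,
$$z_i\mapsto z_i+\frac{\sum_j e^{\langle \mathsf Kz_j,\mathsf Qz_i\rangle}\,\mathsf Vz_j}{\sum_j e^{\langle \mathsf Kz_j,\mathsf Qz_i\rangle}} .$$
There are no positional encodings or random seeds. A transformer of depth $L$ and width $W$ has $O(LW^2)$ parameters.

## 3 Theoretical results

### 3.1 Assumptions

**Assumption 1 (Regularity).** On $\Theta\times[0,T_{\rm pred}]$, the maps $x$ and $J$ are continuous, $\|x\|\le M_0$, $\|J\|\le M_1$, and $J$ is $M_2$-Lipschitz in $\theta$.

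**Assumption 2 (Quadratic identifiability).** For some $\lambda>0$,
$$\|x(\theta,\cdot)-x(\vartheta,\cdot)\|_\nu^2\ge\lambda\|\theta-\vartheta\|^2\qquad(\theta\in\Theta,\ \vartheta\in\Theta_0).$$

Let $\kappa\ge2$ be an upper bound on $p,D,T_{\rm pred},M_0,M_1,M_2,\sigma,1/\sigma,1/\lambda$ and $1/\rho_\partial$.

Letting $\theta\to\vartheta$ in Assumption 2 gives $\mathcal I(\vartheta):=\int JJ^\top(\vartheta,t)\,d\nu\succeq\lambda I$. Define
$$\Sigma(\vartheta)=\sigma^2\mathcal I(\vartheta)^{-1},\qquad \Delta_n=\mathcal I(\theta^*)^{-1}\,\frac\sigma n\sum_{i=1}^nJ(\theta^*,t_i)\xi_i .$$
The covariance of $\Delta_n$ is $\Sigma(\theta^*)/n$, the inverse Fisher information of the context.

**Remark 1.** The hypotheses of [1] imply ours. They require a Lipschitz second derivative of $x$. They also require the left side in Assumption 2 to have Hessian at least $\mu I$ within distance $\rho$ of $\vartheta$, and value at least $\gamma_\rho$ beyond distance $\rho/4$. Taylor's formula then gives $\lambda=\min\{\mu/2,\gamma_\rho/D^2\}$ and $\mathcal I\succeq(\mu/2)I$.

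### 3.2 Transformer construction for estimation and prediction

We use the component networks of [1]. The squared-ReLU network $\mathrm{NN}^\varepsilon_{\rm sol}$ approximates $x$, and $\mathrm{NN}^\varepsilon_{\rm grad}$ approximates $(J,Jx)$, uniformly within $\varepsilon$. Their depths and widths are $L_{\rm sol}(\varepsilon),W_{\rm sol}(\varepsilon)$ and $L_{\rm grad}(\varepsilon),W_{\rm grad}(\varepsilon)$. For estimation, they need to be accurate only on $\Theta\times[0,T_{\rm obs}]$.

**Theorem 1 (Efficient estimation with few solver copies).** *Under Assumptions 1 and 2, there is an integer $\ell=O(\log\kappa)$ with the following property. Let $N_*=2^{p\ell}$, $B\in\{1,2,4,\dots,N_*\}$ and $0<\varepsilon\le\kappa^{-C}$. Put*
$$K=1+\lceil\log_2\log_2(1/\varepsilon)\rceil,\qquad n_0=\kappa^CN_*/B .$$
*There is a single-head transformer $\mathcal T_{\rm est}$ with*
$$\begin{aligned}
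\operatorname{depth}&=O\big(p\log\kappa+B\,L_{\rm sol}(2^{-\ell})+K\,[L_{\rm grad}(\varepsilon)+K+\log\kappa]\big),\\
\operatorname{width}&=O\big(p^3+p\log\kappa+W_{\rm sol}(2^{-\ell})+W_{\rm grad}(\varepsilon)\big),
\end{aligned}$$
*whose output tokens all equal one point $\widehat\theta\in\Theta$. For every $\theta^*\in\Theta_0$, $\alpha\in(0,1)$ and $n\ge n_0\log(e/\alpha)$, the following hold with probability at least $1-\alpha$:*
$$\|\widehat\theta-\theta^*-\Delta_n\|\lesssim\frac{\log(e/\alpha)}n+\varepsilon,\tag{1}$$
$$\|\widehat\theta-\theta^*\|\le\sqrt{\frac{\operatorname{tr}\Sigma(\theta^*)}n}+\sqrt{\frac{2\|\Sigma(\theta^*)\|\log(2/\alpha)}n}+\kappa^C\Big(\frac{\log(e/\alpha)}n+\varepsilon\Big).\tag{2}$$

For $B=1$, the parameter count is polynomial in $p$, $\log\kappa$, $\log\log(1/\varepsilon)$ and the component sizes. In [1, Theorem 1], the bound is $N^2\ge16^p$ times the solver size, plus $O(\log(1/\varepsilon))$ sensitivity networks.

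Under the hypotheses of [1], the first two terms of (2) sum to at most
$$\sigma\sqrt{\frac2{\mu n}}\,\Big(\sqrt p+\sqrt{2\log(2/\alpha)}\Big).$$
This has no factor $\log n$ and no dependence on $M_0$, $M_1$ or $D$. By (1), $\widehat\theta$ is asymptotically efficient when $\varepsilon=o(n^{-1/2})$.

**Remark 2 (Context length).** The price of $B=1$ is a threshold $n_0=\kappa^{O(p)}$, whereas the threshold in [1] is polynomial in the problem constants. Taking $B=N_*$ restores a polynomial threshold. Our local stage accepts any accurate initializer (Lemma 12), so it can also be appended to the transformer of [1].

Both exponential costs disappear for an important class of drifts.

**Assumption 3 (Affine drift).** The drift is $f_\omega(z,t)=f_0(z,t)+F(z,t)\omega$. On $\{\|z\|\le M_0+1\}\times[0,T_{\rm obs}]$:

- the pair $(f_0,F)$ is bounded by $\kappa$, is $\kappa$-Lipschitz, and is computed by a squared-ReLU network of depth $L_f$ and width $W_f$;
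- for every $\theta\in\Theta$, the drift $f_\omega$ is $\ell_f$-Lipschitz in $z$, where $e^{\ell_fT_{\rm obs}}\le\kappa$.

In addition, $T_{\rm obs}\ge1/\kappa$, and $\nu$ dominates $1/\kappa$ times the uniform distribution on $[0,T_{\rm obs}]$.

Squared-ReLU networks compute polynomials exactly. The required form thus covers mass-action kinetics and the forced linear and Stuart–Landau systems of [1].

**Theorem 2 (Polynomial size and context length).** *Under Assumptions 1–3, the guarantees (1) and (2) hold with $n_0=\kappa^C$, for a single-head transformer with*
$$\operatorname{depth}=O\big(L_f+K[L_{\rm grad}(\varepsilon)+K+\log\kappa]\big),\qquad \operatorname{width}=O\big(\kappa^CW_f+W_{\rm grad}(\varepsilon)\big).$$

For general drifts there is an obstruction. The construction in Theorem 1 is *black-box*: apart from $p,m,D,\rho_\partial,\kappa$, it accesses the family only through $n(B+K)$ evaluations of $(x,J)$.

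**Proposition 3 (Black-box lower bound).** *For each $d\ge1$, there is a finite collection of ODE families with $p=3d+1$ that satisfy Assumptions 1 and 2 with common $\Theta,\Theta_0,\nu,\sigma$ and $\kappa=(2d)^{O(1)}$, and that have the following property. For every $n$, a randomized procedure that sees the context and makes $Q$ adaptive evaluations of $(x,J)$ has*
$$\mathbb P(\|\widehat\theta-\theta^*\|<1)\le(Q+1)2^{-d}$$
*for some family in the collection and some $\theta^*\in\Theta_0$.*

**Corollary 4 (Joint estimation and prediction).** *In Theorem 1 or 2, adding depth $O(L_{\rm sol}(\varepsilon))$ and width $O(p+W_{\rm sol}(\varepsilon))$ gives a transformer $\mathcal T_{\rm joint}$ with output $(\widehat\theta,\widehat x(\tau))$. On the same event,*
$$\sup_{\tau\in[0,T_{\rm pred}]}\big\|\widehat x(\tau)-x(\theta^*,\tau)-J(\theta^*,\tau)^\top\Delta_n\big\|\lesssim\frac{\log(e/\alpha)}n+\varepsilon .$$

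### 3.3 Pretraining guarantees

Let $L$ and $W$ be the depth and width of $\mathcal T_{\rm joint}$. Let $\Lambda\ge2$ bound the widths, weights and biases of its component networks, and their activations on their domains. Put $R=(\kappa^p\Lambda n)^C$.

We train over the bounded single-head class $\mathcal A$ of [1, Section 3.3], with depth $L$ and width $W$. Inputs are clipped at $R$. Hidden tokens are projected onto the ball of radius $R$, and outputs onto the ball of radius $3\kappa$. All weight matrices and biases have norm at most $R$. This class does not depend on $\Pi$.

Define the *roughness* of the prior by
$$\mathfrak r_n(\Pi)=\inf_q\Big\{1-\int q+\frac1n\int_{q>0}\frac{\|\nabla q\|^2}{q}\Big\},$$
where $q\ge0$ ranges over Lipschitz functions on $\mathbb R^p$ with $q(\theta)\,d\theta\le\Pi$.

**Theorem 5 (Pretraining guarantee).** *In the setting of Corollary 4, let $n\ge n_0(1+4\log n)$ and $\delta\in(0,1)$. For every prior $\Pi$, an $\varepsilon_{\rm opt}$-approximate empirical risk minimizer $\widehat g$ over $\mathcal A$ satisfies, with probability at least $1-\delta$,*
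$$\mathcal E_\Pi(\widehat g)\lesssim\frac{\mathfrak r_n(\Pi)}n+\frac1{n^2}+\varepsilon^2+\frac{L^2W^2\log(RM)+\log(2/\delta)}M+\varepsilon_{\rm opt}.$$

The first two terms replace the term of order $\log n/n$ in [1, Theorem 4]. Here are three cases, with constants depending on $\Pi$.

- For any prior, $q=0$ gives $\mathfrak r_n\le1$. The rate is $1/n$.
- For a Lipschitz density $\pi$ with finite Fisher information, take $q=\pi$. The rate is $n^{-2}$.
- Suppose $\pi$ is Lipschitz and bounded below on a box and vanishes outside, like the uniform and truncated Gaussian priors used in [1]. Take $q=\pi\min\{1,\sqrt n\operatorname{dist}(\cdot,\text{box}^c)\}^2$. This loses mass $O(n^{-1/2})$ and has Fisher information $O(n^{1/2})$. The rate is $n^{-3/2}$.

**Theorem 6 (Minimax lower bound).** *Fix a family satisfying Assumptions 1 and 2 for which $\Theta_0$ has nonempty interior. There are $c_1,C_1>0$, depending on the family, such that for $n\ge C_1$, $C_1/n\le w\le1$ and $M\le n^{p/2}/w$,*
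$$\inf_{\widehat g}\ \sup_{\Pi:\ \mathfrak r_n(\Pi)\le w}\mathbb E\,\mathcal E_\Pi(\widehat g)\ge c_1\frac wn .$$
*The infimum is over all learning rules based on $M$ tasks, including rules that know the ODE family.*

To compare the two bounds, take $\varepsilon=1/n$ and $\varepsilon_{\rm opt}\le n^{-2}$. Suppose the component sizes and $\log\Lambda$ are polylogarithmic in $n$. This holds for the forced linear family of [1], where only $e^{-t}$ needs to be approximated. Then the minimax excess risk has exact order $w/n$, and the pretrained transformer attains it, whenever
$$n\operatorname{polylog}(n)/w\le M\le n^{p/2}/w .$$
This range is nonempty for $p\ge3$ and large $n$.

## 4 Discussion

Attention can distribute a global search across the tokens, so that a long context substitutes for a wide network. Our results have several limitations. The search reads $O(p\log\kappa)$ digits of each observation and does not cover coarsely rounded data. Proposition 3 concerns black-box procedures only, and the base of its exponential differs from that in Theorem 1. The minimax rate for $M>n^{p/2}/w$ is not determined here. Finally, we analyze neither the training dynamics nor trained networks at context lengths other than the training length.

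---

# Appendices

**Overview.** Appendix A collects network operations and probabilistic tools. Appendix B analyzes the estimation procedures. Appendix C assembles the transformers. Appendix D proves the pretraining bounds.

## A Background Results

Let $S(z)=2\sigma_2(z)-4\sigma_2(z-\frac12)+2\sigma_2(z-1)$ be the gate of [1]. It takes values in $[0,1]$, vanishes for $z\le0$, and equals $1$ for $z\ge1$. We call the coordinates of a token *registers*.

**Lemma 7 (Network operations).** *A transformer can perform each of the following operations, while preserving $k'$ other registers at extra width $O(k')$.*

*(a) Compute $k$ products of two affine functions, or $k$ values of $S$ at affine functions, in one layer of width $O(k)$. Apply any squared-ReLU network to each token.*

*(b) In $O(1)$ layers, give token $i$ an average of chosen registers over the tokens $j$. The weights may be uniform, proportional to $e^{\beta\langle v_i,v_j\rangle}$, or proportional to $e^{-\beta s_j}$, where $v$ and $s$ are registers.*

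*(c) In $O(1)$ layers of width $O(p)$, compute a map $\operatorname{ret}:\mathbb R^p\to\Theta$ that fixes every point within $\rho_\partial/2$ of $\Theta_0$.*

*(d) Let $a\ge2$ and $\varepsilon\le1/4$. Given a symmetric $p\times p$ matrix $A$ with $I/a\preceq A\preceq aI$, compute $X$ with $\|X-A^{-1}\|\le\varepsilon$, in depth $O(\log a+\log\log(1/\varepsilon))$ and width $O(p^3)$.*

*Proof.* For (a), use $z^2=\sigma_2(z)+\sigma_2(-z)$ and $4yz=(y+z)^2-(y-z)^2$. Multiplying by the constant $1$ preserves a register, and $\mathsf V=0$ switches attention off.

For (b), let $\mathsf V$ write into registers that were set to zero. Take the query and key to be $(0,0)$, $(\beta v_i,v_j)$ or $(1,-\beta s_j)$.

For (c), take $\operatorname{ret}(\theta)=S\big((D^2-4\|\theta\|^2)/(D\rho_\partial)\big)\,\theta$.

For (d), use the Newton–Schulz iteration $X_0=I/a$, $X_{k+1}=X_k(2I-AX_k)$. Then $I-AX_k=(I-A/a)^{2^k}$. Hence $\|X_k\|\le a$ and $\|X_k-A^{-1}\|\le a\exp(-2^k/a^2)$. ∎

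Write $\{z\}$ for the fractional part of $z$.

**Lemma 8 (Digits).** *Fix an integer $k_*\ge1$ and $\eta\in(0,1)$. Starting from $z_0=z$, define*
$$\mathsf d_k=S\big(2^{k_*}(z_{k-1}-\tfrac12)/\eta\big),\qquad z_k=2z_{k-1}-\mathsf d_k\qquad(1\le k\le k_*).$$
*For all real $z$, we have $\mathsf d_k\in[0,1]$ and $|z_k|\le2^k(|z|+1)$. If $z\in[0,1)$ and $\{2^{k_*}z\}\ge\eta$, then $\mathsf d_k$ is the $k$th binary digit of $z$.*

*Proof.* The first claim is immediate. For the second, suppose inductively that $z_{k-1}=\{2^{k-1}z\}$. If $z_{k-1}<1/2$, then $\mathsf d_k=0$. Otherwise, since $\{2y\}\le2\{y\}$,
$$z_{k-1}-\tfrac12=\tfrac12\{2^kz\}\ge2^{k-k_*-1}\eta\ge2^{-k_*}\eta,$$
so $\mathsf d_k=1$. In both cases $z_k=\{2^kz\}$. ∎

**Lemma 9 (Periodic sets).** *Let $E\subset\mathbb R$ be $\zeta$-periodic and occupy a fraction $\varpi>0$ of each period. If $g\in C^1$ and $g,g'$ are integrable, then*
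$$\Big|\int_Eg-\varpi\int g\Big|\le\varpi\zeta\int|g'| .$$

*Proof.* On a period $I$, the means of $g$ over $E\cap I$ and over $I$ differ by at most $\int_I|g'|$. Multiply by $\varpi\zeta$ and sum over periods. ∎

**Lemma 10 (Averages over rare events).** *Let $G=2^b$ with $b\ge0$. Suppose that $0\le r\le H$, $\mathbb Ee^{H/c_H}\le2$ and $\mathbb P(A)\le2/G$. With probability at least $1-2e^{-u}$, the mean of $n$ independent copies of $Gr\mathbf 1_A$ is within*
$$(b+1)c_H\big(4\sqrt{Gu/n}+Gu/n\big)$$
*of its expectation.*

*Proof.* Put $s=b+1$. Hölder's inequality gives
$$\mathbb E[e^{H/(sc_H)}\mathbf 1_A]\le2^{1/s}(2/G)^{1-1/s}\le4/G .$$
Thus $\mathbb E(r\mathbf 1_A)^k\le4\,k!\,(sc_H)^k/G$. Apply Bernstein's inequality [5, Theorem 2.10] to $\pm r\mathbf 1_A$, with variance factor $8n(sc_H)^2/G$ and scale $sc_H$. ∎

**Lemma 11 (Oracle inequality).** *For the class $\mathcal A$ of Section 3.3, with probability at least $1-\delta$,*
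$$\mathcal E_\Pi(\widehat g)\lesssim\inf_{g\in\mathcal A}\mathcal E_\Pi(g)+\frac{L^2W^2\log(RM)+\log(2/\delta)}M+\varepsilon_{\rm opt}.$$

*Proof.* This is [1, Theorem 15]. Its complexity term is $P\log(e+MR_\Phi\mathfrak L_\Phi/B_*)$, where $P=O(LW^2)$ and, in our case, $B_*\asymp\kappa$. The formulas in [1, Lemma 14] for the parameter radius $R_\Phi$ and the Lipschitz constant $\mathfrak L_\Phi$ give $\log(R_\Phi\mathfrak L_\Phi)=O(L\log R)$, because $W\le R$. ∎

## B Proofs for Statistical Parameter Recovery

Fix $\theta^*$ and $\alpha$. Write $\delta_n=\sqrt{\log(e/\alpha)/n}$, $\mathcal I=\mathcal I(\theta^*)$, and $\mathcal I_n=\frac1n\sum_iJJ^\top(\theta^*,t_i)$.

### B.1 Gauss–Newton refinement

Let $(\widehat J,\widehat b)$ be the output of $\mathrm{NN}^\varepsilon_{\rm grad}$. Define
$$\widehat U(\theta)=\frac1n\sum_i\big[\widehat J(\theta,t_i)Y_i-\widehat b(\theta,t_i)\big],\qquad \widehat{\mathcal I}(\theta)=\frac1n\sum_i\widehat J\widehat J^\top(\theta,t_i).$$
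Let $X(\theta)$ be the result of applying Lemma 7(d) to $\widehat{\mathcal I}(\theta)$ with $a=2\kappa^2$. The update is $\Psi(\theta)=\theta+X(\theta)\widehat U(\theta)$.

**Lemma 12.** *There is $r_0\in[\kappa^{-C},\rho_\partial/2]$, depending only on $\kappa$, with the following property. If $\delta_n,\varepsilon\le\kappa^{-C}$, there is an event of probability at least $1-\alpha/4$ on which $\|\mathcal I_n-\mathcal I\|\lesssim\delta_n$ and the following holds for every $\theta^0$ within $r_0$ of $\theta^*$. The iterates $\theta^{k+1}=\Psi(\theta^k)$ stay within $r_0$ of $\theta^*$, and*
$$\|\theta^K-\theta^*-\Delta_n\|\lesssim\delta_n^2+\varepsilon .$$

*Proof.* **The event.** Put $Z(\theta)=\frac\sigma n\sum_i[J(\theta,t_i)-J(\theta^*,t_i)]\xi_i$. Given the times, each coordinate of $Z$ is a Gaussian process that vanishes at $\theta^*$. Its increments have standard deviation at most $\sigma M_2\|\theta-\theta'\|/\sqrt n$. For each fixed $s>0$, Dudley's bound and Gaussian concentration [5] give
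$$\sup_{\theta\in\Theta,\ \|\theta-\theta^*\|\le s}\|Z(\theta)\|\lesssim s\,\delta_n\tag{3}$$
with probability at least $1-\alpha/20$. Hoeffding's inequality and Gaussian concentration give each of
$$\|\mathcal I_n-\mathcal I\|\lesssim\delta_n,\qquad\|\Delta_n\|\lesssim\delta_n,\qquad\frac1n\sum_i\|Y_i\|\lesssim1$$
with the same probability. We work on the intersection of these three events with (3) for $s=D$ and for a deterministic radius $s_*$ chosen below.

**One step.** Let $\theta\in\Theta$ and $h=\theta-\theta^*$. Assumption 1 gives
$$\widehat{\mathcal I}(\theta)=\mathcal I+O_\kappa(\|h\|+\delta_n+\varepsilon),\qquad \widehat U(\theta)=\mathcal I\Delta_n-\mathcal I_nh+Z(\theta)+O_\kappa(\|h\|^2+\varepsilon).$$
If $\|h\|,\delta_n,\varepsilon\le\kappa^{-C}$, then Lemma 7(d) applies and $X(\theta)=\mathcal I^{-1}+O_\kappa(\|h\|+\delta_n+\varepsilon)$. From the identity
$$\Psi(\theta)-\theta^*-\Delta_n=X\big[\widehat U-\mathcal I(\Delta_n-h)\big]+(X-\mathcal I^{-1})\,\mathcal I(\Delta_n-h)$$
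we obtain
$$\|\Psi(\theta)-\theta^*-\Delta_n\|\lesssim\|h\|^2+\delta_n^2+\varepsilon+\|Z(\theta)\| .\tag{4}$$
Now use (3) with $s=D$. There is $A=\kappa^C\ge\kappa$ such that
$$\|\Psi(\theta)-\theta^*\|\le A(\|h\|^2+\delta_n+\varepsilon)\qquad\text{whenever }\|h\|,\delta_n,\varepsilon\le1/A .$$

**Iteration.** Set $r_0=1/(4A)$ and $\chi=A^2(\delta_n+\varepsilon)$. By hypothesis we may assume $\chi\le1/8$. The numbers $y_k=A\|\theta^k-\theta^*\|$ satisfy $y_0\le1/4$, and $y_{k+1}\le y_k^2+\chi$ whenever $y_k\le1/4$. Induction gives
$$y_k\le\max\{2\chi,\ 2^{-2^k-1}\}\le1/4 .$$
Since $2^{-2^{K-1}}\le\varepsilon$, we have $\|\theta^{K-1}-\theta^*\|\le s_*:=2A(\delta_n+\varepsilon)$. Apply (4) at $\theta^{K-1}$, using (3) with $s=s_*$. ∎

### B.2 Search distributed over the tokens

Let $\zeta=2^{-\ell}$, with $\ell$ to be chosen. Put
$$G=N_*/B=2^b,\qquad\eta=(\zeta/G)^2,\qquad a=3\ell+2b+1 .$$
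For $u\in[-1,1]^{p\ell}$, let $c(u)\in\Theta$ be $\operatorname{ret}$ applied to the vector with coordinates $\frac D2\sum_{j=1}^\ell2^{-j}u_{k,j}$, $1\le k\le p$. Split $u=(v,v')$, where $v$ has $b$ entries. The procedure has three stages.

1. **Labels.** Token $i$ applies Lemma 8 to $z=(1+\eta Y_{i,1})/2$, with $k_*=a+b$. It stores $v_i=(2\mathsf d_{a+k}-1)_{k=1}^b\in[-1,1]^b$.

2. **Rounds.** There is one round for each of the $B$ vectors $v'\in\{\pm1\}^{p\ell-b}$. In that round, token $i$ computes
$$c_i=c(v_i,v'),\qquad r_i=\|\mathrm{NN}^\zeta_{\rm sol}(c_i,t_i)-Y_i\|^2 .$$
It then forms the average $(\bar r_i,\bar c_i)$ of the pairs $(r_j,c_j)$, with weights proportional to $e^{\beta\langle v_i,v_j\rangle}$, where $\beta=\log((b+1)/\zeta)$. In the first round it stores this average as $(s_i,\theta_i)$. In later rounds it updates
$$(s_i,\theta_i)\leftarrow(1-g_i)(s_i,\theta_i)+g_i(\bar r_i,\bar c_i),\qquad g_i=S\big(B(s_i-\bar r_i)/\zeta\big).$$

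3. **Selection.** Every token receives the same average $(s^0,\theta^0)$ of the pairs $(s_j,\theta_j)$, with weights proportional to $e^{-\beta's_j}$, where $\beta'=\log(2G)/\zeta$.

**Lemma 13.** *For a suitable $\ell=O(\log\kappa)$ and every $n\ge\kappa^CG\log(e/\alpha)$, we have $\|\theta^0-\theta^*\|\le r_0$ with probability at least $1-\alpha/4$.*

*Proof.* The constants implied by $\lesssim$ below do not depend on $\ell$ or $B$. We assume throughout that $\zeta\le\kappa^{-C}$. Define
$$\mathcal L(\theta)=m\sigma^2+\|x(\theta,\cdot)-x(\theta^*,\cdot)\|_\nu^2,\qquad H=1+(\|Y\|+M_0+1)^2 .$$
Then $\mathbb Ee^{H/c_H}\le2$ for some $c_H\lesssim1$. For fixed $c\in\Theta$, the residual $r_c=\|\mathrm{NN}^\zeta_{\rm sol}(c,t)-Y\|^2$ satisfies $r_c\le H$ and $\mathbb Er_c=\mathcal L(c)+O_\kappa(\zeta)$.

**Step 1: labels barely bias the residuals.** Consider one token, with first observed coordinate $y$, and let $z=(1+\eta y)/2$. For $v\in\{\pm1\}^b$, let $E_v$ be the set of $y\in\mathbb R$ for which the first $b$ digits of $\{2^az\}$ encode $v$. This set has period $2^{1-a}/\eta=\zeta$ and occupies a fraction $1/G$ of each period.

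Call the token *bad* if $|y|\ge1/\eta$ or $\{2^{a+b}z\}<\eta$, and denote this event by $A_\perp$. By Lemma 8, the computed label equals $v$ on $A_v=\{y\in E_v\}\setminus A_\perp$.

Condition on $t$ and on the other coordinates of $Y$. Let $\varphi$ be the Gaussian density of $y$, so that $\int|\varphi'|\le1/\sigma$. Markov's inequality and Lemma 9 give $\mathbb P(A_\perp)\lesssim\eta$. By Cauchy–Schwarz,
$$G\,\mathbb E[H\mathbf 1_{A_\perp}]\lesssim G\sqrt\eta=\zeta .$$
Next, with $\xi^{(1)}$ the first noise coordinate,
$$\mathbb E\int|\partial_y(r_c\varphi)|\,dy\le\mathbb E\big[2\sqrt H+H|\xi^{(1)}|/\sigma\big]\lesssim1 .$$
Apply Lemma 9 on $E_v$ to $\varphi$ and to $r_c\varphi$, and then remove $A_\perp$. This yields
$$G\,\mathbb P(A_v)=1+O_\kappa(\zeta),\qquad G\,\mathbb E[r_c\mathbf 1_{A_v}]=\mathcal L(c)+O_\kappa(\zeta).$$
In particular, $A_\perp$ and each $A_v$ have probability at most $2/G$.

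**Step 2: concentration.** Let $I_v$ and $I_\perp$ be the sets of tokens for which $A_v$ and $A_\perp$ occur. Apply Lemma 10 to the variables $\mathbf 1_{A_v}$, $r_{c(v,v')}\mathbf 1_{A_v}$ and $H\mathbf 1_{A_\perp}$. There are at most $3N_*$ of them. Suppose that
$$n\ge(b+1)^2\,\zeta^{-2}\,G\log(24N_*/\alpha).\tag{5}$$
Then, with probability at least $1-\alpha/4$, for all $v$ and in every round $v'$,
$$\frac Gn|I_v|=1+O_\kappa(\zeta),\qquad\frac Gn\sum_{j\in I_v}r_j=\mathcal L(c(v,v'))+O_\kappa(\zeta),\qquad\frac Gn\sum_{j\in I_\perp}H_j\lesssim\zeta .\tag{6}$$
We work on this event.

**Step 3: attention within groups.** For any token $i$, bad or not, and any $v\in[-1,1]^b$, put
$$w_i(v)=e^{\beta\langle v_i,v\rangle}\Big/\sum_{\tilde v\in\{\pm1\}^b}e^{\beta\langle v_i,\tilde v\rangle}.$$
These numbers sum to one over the vertices of the cube. They are at most one on the whole cube, because a linear function is maximized at a vertex. We have
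$$(\bar r_i,\bar c_i)=\frac{\frac Gn\sum_jw_i(v_j)(r_j,c_j)}{\frac Gn\sum_jw_i(v_j)} .$$
Every $c_j$ lies in $\Theta$, so $\|(r_j,c_j)\|\lesssim H_j$. By (6), bad tokens contribute $O_\kappa(\zeta)$ to both numerator and denominator, and the denominator is $1+O_\kappa(\zeta)$. Therefore
$$(\bar r_i,\bar c_i)=\sum_{v\in\{\pm1\}^b}w_i(v)\,\big(\mathcal L(c(v,v')),\,c(v,v')\big)+O_\kappa(\zeta).\tag{7}$$

By Assumption 2, the sum in (7) lies in the convex set
$$\mathcal K=\{(s,\theta):\ s\ge m\sigma^2+\lambda\|\theta-\theta^*\|^2\}.$$
All later operations take convex combinations of the pairs $(\bar r_i,\bar c_i)$, and the distance to a convex set is a convex function. Hence
$$\operatorname{dist}\big((s^0,\theta^0),\mathcal K\big)\lesssim\zeta .\tag{8}$$

**Step 4: the selected score is small.** Some sign vector $(v_*,v_*')$ satisfies $\|c(v_*,v_*')-\theta^*\|\le\sqrt pD\zeta$. For $i\in I_{v_*}$,
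$$w_i(v_*)=(1+e^{-2\beta})^{-b}\ge1-\zeta .$$
By (7), these tokens have $\bar r_i\le m\sigma^2+O_\kappa(\zeta)$ in round $v_*'$.

Each update returns a score at most $\min\{s_i,\bar r_i\}+\zeta/B$. Indeed, it returns the smaller score unless the two differ by less than $\zeta/B$. After all $B$ rounds, we thus have $s_i\le m\sigma^2+O_\kappa(\zeta)$ for every $i\in I_{v_*}$.

The final attention weights minimize $\sum_j\pi_js_j+\mathrm{KL}(\pi\,\|\,\mathrm{uniform})/\beta'$ over probability vectors $\pi$. Compare them with the uniform distribution on $I_{v_*}$, which has at least $n/(2G)$ elements. This gives
$$s^0\le\max_{i\in I_{v_*}}s_i+\frac{\log(2G)}{\beta'}\le m\sigma^2+O_\kappa(\zeta).$$
Together with (8), this implies $\|\theta^0-\theta^*\|\lesssim\sqrt\zeta$. Choose $\ell=O(\log\kappa)$ so that this bound is at most $r_0$. Since $b\le p\ell$, condition (5) then follows from $n\ge\kappa^CG\log(e/\alpha)$. ∎

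### B.3 Initialization for affine drifts

**Lemma 14.** *Under Assumptions 1–3, a transformer of depth $O(L_f+\log\kappa)$ and width $\kappa^CW_f$ computes a point $\theta^0$ common to all tokens. If $n\ge\kappa^C\log(e/\alpha)$, then $\|\theta^0-\theta^*\|\le r_0$ with probability at least $1-\alpha/4$.*

*Proof.* Write $T=T_{\rm obs}$ and $x_*=x(\theta^*,\cdot)$. The integrated ODE reads $y(t)=\Xi(t)\theta^*$, where
$$y(t)=x_*(t)-\int_0^tf_0(x_*(s),s)\,ds,\qquad\Xi(t)=\Big[\,I_m,\ \int_0^tF(x_*(s),s)\,ds\Big].$$

**Conditioning.** Let $\|h\|=\rho_\partial$, and put $E(t)=\|x(\theta^*+h,t)-x_*(t)\|$. Subtracting the two integral equations gives $E(t)\le\|\Xi(t)h\|+\ell_f\int_0^tE$. By Grönwall's inequality,
$$E(t)\le\|\Xi(t)h\|+\ell_fe^{\ell_fT}\int_0^T\|\Xi(s)h\|\,ds .$$
The last integral is at most $\kappa T\|\Xi h\|_\nu$. Hence $\sqrt\lambda\|h\|\le\|E\|_\nu\lesssim\|\Xi h\|_\nu$. The matrix $\Gamma=\int\Xi^\top\Xi\,d\nu$ therefore satisfies $\kappa^{-C}I\preceq\Gamma\preceq\kappa^CI$.

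**Estimating the trajectory.** Split $[0,T]$ into $Q$ equal bins, with left endpoints $s_k$ and $\nu$-masses $\nu_k$. Let $\phi_k$ be the multiple of
$$S\big(3Q(t-s_k)/T\big)-S\big(3Q(t-s_k)/T-2\big)$$
that has $\int\phi_k\,d\nu=1$. The displayed function takes values in $[0,1]$, vanishes outside bin $k$, and equals one on its middle third. Thus $0\le\phi_k\le3\kappa Q$.

One uniform attention layer computes all the averages $\widehat x_k=\frac1n\sum_i\phi_k(t_i)Y_i$. The summands are sub-Gaussian with scale $\lesssim Q$, and $\|\dot x_*\|\lesssim1$. Suppose $n\ge Q^4\log(eQ/\alpha)$. Then, with probability at least $1-\alpha/4$, we have $\widehat x_k=x_*(t)+O_\kappa(1/Q)$ for all $k$ and all $t$ in bin $k$. For $Q\ge\kappa^C$, this also gives $\|\widehat x_k\|\le M_0+1$.

**Solving.** Using $Q$ parallel copies of the drift network, compute
$$\widehat y_k=\widehat x_k-\frac TQ\sum_{j<k}f_0(\widehat x_j,s_j),\qquad\widehat\Xi_k=\Big[\,I_m,\ \frac TQ\sum_{j<k}F(\widehat x_j,s_j)\Big].$$
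On bin $k$, these are within $O_\kappa(1/Q)$ of $y$ and $\Xi$. Consequently,
$$\sum_k\nu_k\widehat\Xi_k^\top\widehat\Xi_k=\Gamma+O_\kappa(1/Q),\qquad\sum_k\nu_k\widehat\Xi_k^\top\widehat y_k=\Gamma\theta^*+O_\kappa(1/Q).$$
Invert the first sum to accuracy $1/Q$ by Lemma 7(d), and multiply by the second. The result is $\theta^0=\theta^*+O_\kappa(1/Q)$. Take $Q=\lceil\kappa^C\rceil$. The size bounds follow from Lemma 7. ∎

### B.4 Proof of Proposition 3

Take $m=2d+1$, $T_{\rm obs}=T_{\rm pred}=\sigma=1$, $\nu$ uniform, $D=4\sqrt d$, and $\Theta_0=\{0\}\times\{\pm1\}^d$. For each permutation $\varsigma$ of $\{\pm1\}^d$, define the constant drift
$$f_\omega=\chi(\omega)\,\big(1,\ \omega-\operatorname{sgn}\omega,\ \varsigma(\operatorname{sgn}\omega)\big),\qquad\chi(\omega)=\Big(1-2\sum_k(\omega_k^2-1)^2\Big)_+^4 .$$
The function $\chi$ vanishes unless $1/2<|\omega_k|<2$ for all $k$. Hence $x=x_0+tf_\omega$ is $C^3$ in $\theta$, and $M_0,M_1,M_2$ are polynomial in $d$.

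To verify Assumption 2, fix $u\in\{\pm1\}^d$, so that $f_u=(1,0,\varsigma(u))$. There are three cases.

- If $\chi(\omega)\le1/2$, the first block gives $\|f_\omega-f_u\|\ge1/2$.
- If $\chi(\omega)>1/2$ and $\operatorname{sgn}\omega\ne u$, the third block gives $\|f_\omega-f_u\|\ge1$.
- Otherwise, the second block gives $\|f_\omega-f_u\|\ge\|\omega-u\|/2$.

In all cases $\|f_\omega-f_u\|\ge\|\omega-u\|/(2D)$. Since $\int_0^1\|x_0+tz\|^2dt\ge(\|x_0\|^2+\|z\|^2)/16$, Assumption 2 holds with $\lambda=1/(64D^2)$.

Now draw $\varsigma$ and $u$ uniformly and independently, and set $\theta^*=(0,u)$. The context depends on them only through $\varsigma(u)$. Each evaluation of $(x,J)$ can be answered from one value of $\varsigma$. Until a query hits $u$, the conditional law of $u$ is uniform on the unqueried points. An estimate within distance less than one of $\theta^*$ determines $u$ by its signs. Counting this guess as one more query, the average success probability is at most $(Q+1)2^{-d}$. ∎

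## C Proofs for Transformer-based Approximation

### C.1 Proofs of Theorems 1 and 2

Run the initializer of Lemma 13 or Lemma 14, carrying $(t_i,Y_i)$ along. Apply $K$ steps of $\Psi$, and output $\widehat\theta=\operatorname{ret}(\theta^K)$. Lemma 7 implements every operation exactly. The weights do not depend on $n$, $\alpha$ or $\theta^*$.

**Size.** Digit extraction takes $O(a+b)=O(p\log\kappa)$ layers. Each of the $B$ rounds takes $O(L_{\rm sol}(\zeta))$ layers. The search has width $O(p\ell+W_{\rm sol}(\zeta))$.

One step of $\Psi$ uses one sensitivity network, $O(p^3)$ products, one uniform average and one inversion. Its depth is $O(L_{\rm grad}(\varepsilon)+K+\log\kappa)$, and its width is $O(W_{\rm grad}(\varepsilon)+p^3)$. Summing gives the stated bounds.

**Error.** With probability at least $1-\alpha/2$, the initializer succeeds and the event of Lemma 12 holds. That lemma is uniform in $\theta^0$, so reusing the data causes no difficulty. On this event $\operatorname{ret}$ fixes $\theta^K$, and (1) follows.

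Given the times, $\sqrt n\Delta_n\sim N(0,\Sigma_n)$, where $\Sigma_n=\sigma^2\mathcal I^{-1}\mathcal I_n\mathcal I^{-1}$. By Gaussian concentration, with probability at least $1-\alpha/2$,
$$\sqrt n\|\Delta_n\|\le\sqrt{\operatorname{tr}\Sigma_n}+\sqrt{2\|\Sigma_n\|\log(2/\alpha)} .$$
On the event of Lemma 12, $\Sigma_n\preceq(1+\kappa^C\delta_n)\Sigma(\theta^*)$. Replacing $\Sigma_n$ by $\Sigma(\theta^*)$ therefore costs $O_\kappa(\delta_n^2)$ in the bound on $\|\Delta_n\|$. This proves (2). ∎

### C.2 Proof of Corollary 4

Carry $\tau$ in a register and append $\widehat x(\tau)=\mathrm{NN}^\varepsilon_{\rm sol}(\widehat\theta,\tau)$. Assumption 1 gives
$$\|\widehat x(\tau)-x(\theta^*,\tau)-J(\theta^*,\tau)^\top(\widehat\theta-\theta^*)\|\le\varepsilon+\tfrac12M_2\|\widehat\theta-\theta^*\|^2 .$$
Now apply (1) and (2). ∎

## D Proofs for the Pretraining Guarantees

### D.1 Proof of Theorem 5

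Let $g^\circ$ be the output of $\mathcal T_{\rm joint}$. It always has norm at most $3\kappa$. Define $V=\nabla_\theta\psi(\vartheta,\tau)^\top\Delta_n$, with $\Delta_n$ taken at $\theta^*=\vartheta$, and put $\mathrm{Rem}=g^\circ-\psi(\vartheta,\tau)-V$.

**Step 1: the remainder.** By (1) and Corollary 4, for $1<u\le1+4\log n$,
$$\mathbb P\big(\|\mathrm{Rem}\|>\kappa^C(u/n+\varepsilon)\big)\le e^{1-u}.$$
Also, $\mathbb E\|\mathrm{Rem}\|^4\lesssim1$. Integrate the tail over this range, and apply Cauchy–Schwarz on the remaining event, whose probability is at most $n^{-4}$. This gives
$$\mathbb E\|\mathrm{Rem}\|^2\lesssim n^{-2}+\varepsilon^2 .\tag{9}$$

**Step 2: the posterior mean of the linear term.** Fix $\tau$. Let $p_\theta$ be the density of $\mathcal D$ with respect to $(\nu\otimes\mathrm{Leb})^n$. Then
$$V=\tfrac1nA(\vartheta)\,\nabla_\theta\log p_\vartheta(\mathcal D),\qquad A=\nabla_\theta\psi^\top\Sigma .$$
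On a neighborhood of $\Theta_0$ we have $\mathcal I\succeq(\lambda/2)I$. There $A$ is locally Lipschitz, and $A$ and its derivatives are $O_\kappa(1)$.

Take any $q$ admissible in the definition of $\mathfrak r_n$, and let $\Pi'=\Pi-q\,d\theta$. The function $q$ vanishes off $\Theta_0$, and $\nabla q=0$ almost everywhere on $\{q=0\}$. On $\{q>0\}$ put $V'=-\operatorname{div}(qA)/(nq)$, where the divergence is taken row by row. Integration by parts gives
$$\mathbb E[V\mid\mathcal D,\tau]=\frac{\int V'p_\theta\,q\,d\theta+\int Vp_\theta\,d\Pi'}{\int p_\theta\,q\,d\theta+\int p_\theta\,d\Pi'} .$$
The right side is an average, and its denominator is the marginal density of $\mathcal D$. Apply Jensen's inequality and integrate over $\mathcal D$:
$$\begin{aligned}\mathbb E\big\|\mathbb E[V\mid\mathcal D,\tau]\big\|^2&\le\int\|V'\|^2q\,d\theta+\int\mathbb E_\theta\|V\|^2\,d\Pi'\\&\lesssim\frac1{n^2}\Big(1+\int_{q>0}\frac{\|\nabla q\|^2}q\Big)+\frac1n\Big(1-\int q\Big).\end{aligned}$$
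Since $g^\circ$ is a function of $(\mathcal D,\tau)$, we have $g^\circ-g^{\rm bayes}=\mathbb E[V+\mathrm{Rem}\mid\mathcal D,\tau]$. Taking the infimum over $q$ and using (9) yields
$$\mathcal E_\Pi(g^\circ)\lesssim\mathfrak r_n(\Pi)/n+n^{-2}+\varepsilon^2 .\tag{10}$$

**Step 3: the bounded class.** All weights outside the component networks are at most $\kappa^{Cp}$. After zero-padding, the weights of $\mathcal T_{\rm joint}$ therefore define an element $\tilde g\in\mathcal A$.

By Markov's inequality, $\max_i\|Y_i\|\le\kappa^3n^3$ with probability at least $1-n^{-2}$. Intersect this event with the success event of Appendix C.1 for $\alpha=n^{-4}$. On the intersection, every component network is evaluated on its domain. Lemma 8 bounds the digit registers, and the proof of Lemma 7(d) bounds the inversion iterates. All other registers are averages or bounded-degree polynomials of these quantities, the inputs and the bounded iterates $\theta^k$.

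All hidden tokens thus have norm at most $(\kappa^p\Lambda n)^C=R$. Clipping and projections are inactive, so $\tilde g=g^\circ$ on this event. Both maps are bounded by $3\kappa$, so (10) also holds for $\tilde g$. Lemma 11 completes the proof. ∎

### D.2 Proof of Theorem 6

In this proof, all constants may depend on the family. They do not depend on $n$, $M$, $w$, or the small constant $c_0$ below.

**Step 1: the priors.** Fix a smooth density $\pi_0$, supported in $\Theta_0$, that has finite Fisher information and equals a constant $\bar\pi>0$ on a cube. Pack this cube with $k_n\asymp n^{p/2}$ lattice cubes of side $n^{-1/2}$, with centers $\theta_j$.

Choose a smooth nonzero $\chi\ge0$ supported in $(-\frac12,\frac12)^p$, with $|\partial_1\chi|\le1$. Put $\phi_j(\theta)=(\partial_1\chi)(\sqrt n(\theta-\theta_j))$ and $a=\sqrt{c_0w}\le1/2$. For $s\in\{\pm1\}^{k_n}$, define the densities
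$$\pi_s=\pi_0(1+a\Phi_s),\qquad\Phi_s=\sum_js_j\phi_j .$$
Their Fisher information is at most $C(1+na^2)$. Hence $\mathfrak r_n(\pi_s)\le w$ when $C_1$ is large and $c_0$ is small.

Draw $s$ uniformly, and let $\mathcal S$ be the pretraining sample. The $\phi_j$ have disjoint supports, so the likelihood factorizes over $j$. The signs $s_j$ are therefore independent given $\mathcal S$.

Flipping one sign changes the law of $\mathcal S$ by a Kullback–Leibler divergence of at most $CMa^2n^{-p/2}\le Cc_0$. By Pinsker's inequality, for small $c_0$ every test of $s_j$ errs with probability at least $1/4$. Applying this to the sign of $\mathbb E[s_j\mid\mathcal S]$ gives
$$\mathbb E\operatorname{Var}(s_j\mid\mathcal S)\ge1/4 .\tag{11}$$

**Step 2: linearizing the Bayes rule.** Let $\mathbb E_0$ and $\|\cdot\|_0$ denote expectation and the $L^2$ norm for a new task drawn from $\pi_0$. Put $U=\sqrt n(\mathbb E_0[\vartheta\mid\mathcal D]-\vartheta)$. By (9) and (10) with $\varepsilon=1/n$,
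$$\mathbb E_0\|U-\sqrt n\Delta_n\|^2\le C/n,\qquad\text{and hence}\qquad\mathbb E_0\|U\|^2\le C .\tag{12}$$

Let $g_s$ and $g_0$ be the posterior means of the first coordinate $\vartheta_1$ under $\pi_s$ and $\pi_0$. Put $\beta_j=\mathbb E_0[(\vartheta_1-g_0)\phi_j(\vartheta)\mid\mathcal D]$. Bayes' formula gives
$$g_s-g_0=\frac{a\sum_js_j\beta_j}{1+a\,\mathbb E_0[\Phi_s\mid\mathcal D]} .$$
Since $|\Phi_s|\le1$, (12) shows that $\|\sum_js_j\beta_j\|_0\le C/\sqrt n$. Therefore
$$\Big\|g_s-g_0-a\sum_js_j\beta_j\Big\|_0\le Ca^2/\sqrt n .$$
Because $\pi_s\ge\pi_0/2$, we have $\mathcal E_{\pi_s}(\widehat g)\ge\frac12\|\widehat g_1-g_s\|_0^2$, where $\widehat g_1$ is the first output coordinate. Conditional independence of the signs and (11) now give
$$\mathbb E\,\mathcal E_{\pi_s}(\widehat g)\ge\frac14\,\mathbb E\Big\|\widehat g_1-g_0-a\sum_js_j\beta_j\Big\|_0^2-\frac{Ca^4}n\ge\frac{a^2}{16}\sum_j\|\beta_j\|_0^2-\frac{Ca^4}n .\tag{13}$$

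**Step 3: the perturbations move the Bayes rule.** Let $\Upsilon(z)=\exp(-\|z\|^2/(2\varrho^2))$, with a constant $\varrho$ chosen below. Define the functions of the context
$$F_j=\Upsilon\big(\sqrt n(\mathbb E_0[\vartheta\mid\mathcal D]-\theta_j)\big).$$
The points $\sqrt n\theta_j$ lie on a unit lattice, so $\sum_jF_j^2\le C$. Moreover,
$$-\sqrt n\sum_j\mathbb E_0[\beta_jF_j]=\sum_j\mathbb E_0\Big[\phi_j(\vartheta)\,U_1\,\Upsilon\big(\sqrt n(\vartheta-\theta_j)+U\big)\Big].\tag{14}$$

At most one $\phi_j(\vartheta)$ is nonzero. The map $z\mapsto z_1\Upsilon(h+z)$ is Lipschitz, uniformly for $h$ in the unit cube. By (12), we may therefore replace $U$ by $\sqrt n\Delta_n$ at a total cost $o(1)$.

Given $\vartheta$ and the times, $\sqrt n\Delta_n\sim N(0,\Sigma_n)$. Also, $\mathbb E\|\Sigma_n^{1/2}-\Sigma(\theta_j)^{1/2}\|\to0$, uniformly over $j$ and over $\vartheta$ in the $j$th cube. With $Z^j\sim N(0,\Sigma(\theta_j))$, the right side of (14) thus equals
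$$\bar\pi\,n^{-p/2}\sum_j\int\partial_1\chi(h)\,\mathbb E\big[Z^j_1\,\Upsilon(h+Z^j)\big]\,dh+o(1).$$
Integration by parts turns the $j$th integral into
$$\varrho^{-2}\int\chi(h)\,\mathbb E\big[Z^j_1(h_1+Z^j_1)\,\Upsilon(h+Z^j)\big]\,dh .$$
As $\varrho\to\infty$, the inner expectation tends to $\Sigma(\theta_j)_{11}\ge\sigma^2/M_1^2$, uniformly in $h$ and $j$. Fix $\varrho$ so that it is at least $\sigma^2/(2M_1^2)$.

Then (14) is at least a constant $c>0$ for all large $n$. Cauchy–Schwarz and $\sum_jF_j^2\le C$ give $\sum_j\|\beta_j\|_0^2\ge c'/n$. Substituting into (13),
$$\mathbb E\,\mathcal E_{\pi_s}(\widehat g)\ge\frac{a^2}n\Big(\frac{c'}{16}-Ca^2\Big).$$
For small $c_0$ this is at least $c_1w/n$. The supremum over priors is at least the average over $s$, which proves the theorem. ∎
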